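# Aliasing Replaces Noise: A Noise-Free MMSE Super-Resolver as an Implicit Prior for Generic Stationary Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoration networks are linked to image priors by Tweedie's formula, which gives no information when the network is trained without noise. We show that aliasing can take the place of noise. We consider the exact minimum mean-squared error (MMSE) restorer for one fixed aliasing degradation, such as bicubic downsampling, and a smooth positive prior invariant under subpixel shifts. For a generic prior of this kind, in the sense of Baire category, the restorer determines the distribution of the low-resolution image given its shift-invariant linear statistics. For 2× and 3× bicubic downsampling, the only such statistic is the mean intensity. We give an explicit formula for the score in the remaining $d$ dimensions. It uses at most $\log_2\log_2 d+5$ derivatives of the restorer, and we prove that $\log_2\log_2 d$ derivatives do not suffice. For generic priors we also show that repeated upsampling, shifting and downsampling, in the limit of small shifts and with an accept/reject step, is an asymptotically exact posterior sampler conditional on those statistics.

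## 1 Introduction

Many methods for imaging inverse problems obtain their prior from a network trained for another task. For Gaussian denoisers this is justified by Tweedie's formula, which expresses the score of the noisy image through the MMSE denoiser. Hu et al. (2023) extended the principle to restoration networks in their Deep Restoration Priors (DRP) method. If $R$ is the MMSE estimator of $x$ from $s=Hx+e$, where $e\sim\mathcal N(0,\sigma^2I)$, and $u$ is the density of $s$, then

$$HR(s)-s=\sigma^2\nabla\log u(s).\tag{1}$$

Standard super-resolution networks are trained with $\sigma=0$, and then (1) reads $0=0$. The difficulty appears to be fundamental. Multiplying the prior by a positive function of $Hx$ leaves $\mathbb E[x\mid Hx]$ unchanged, so a noise-free restorer is compatible with every positive density $u$. The super-resolvers in DRP were trained with added noise. Yet noise-free ones also work well as priors in experiments (Terris et al., 2024b).

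In this paper we show that one familiar property of images removes the ambiguity: their statistics do not change under subpixel shifts. Upsampling an image, shifting it slightly and downsampling it again defines a flow that preserves $u$. Shifts commute, but when $H$ aliases, the horizontal and vertical flows generically do not. We prove that their commutators generically reach every direction that shifts can affect. This gives a Tweedie formula without noise, an identification theorem and a posterior sampler, all from a single restorer at a single degradation.

The proofs are in the appendix.

## 2 Background

**Denoisers as Priors.** Plug-and-play methods use a denoiser in place of a regularizer (Venkatakrishnan et al., 2013; Kadkhodaie and Simoncelli, 2020). By Tweedie's formula (Robbins, 1956; Miyasawa, 1961), the MMSE Gaussian denoiser determines the prior (see Dytso et al., 2021).

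**Restoration Networks as Priors.** DRP uses (1) to identify its regularizer as a multiple of $-\log u(Hx)$, and ShaRP (Hu et al., 2024) averages over degradations. Both interpretations need $\sigma>0$. Terris et al. (2024b) point out that they ignore the component of $R$ in $\ker H$, which is the detail that the network adds. Their FiRe method accepts noise-free networks, and is analyzed by assuming that degradation followed by restoration is a projection. Cold diffusion (Bansal et al., 2023) and InDI (Delbracio and Milanfar, 2023) can also operate without noise, but use restorers for a whole path of degradations.

**Symmetry and Brackets.** Equivariant imaging uses invariance to learn a restorer from the distribution of the measurements (Chen et al., 2021). We go in the opposite direction. Terris et al. (2024a) use symmetry to stabilize plug-and-play iterations. Three ideas that we use come from elsewhere:

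- Conditional expectations act as velocity fields in flow matching (Lipman et al., 2023).
- The bracket condition is that of Chow (1939). Lobry (1974) proved generic controllability for conservative vector fields, and Agazzi et al. (2023) use brackets to prove ergodicity of randomly composed flows.
- Proposals that preserve the prior are used in sampling by Cotter et al. (2013).

Genericity results for arbitrary vector fields do not apply here, because our fields must come from a stationary prior. Our main technical step, Lemma 2, determines which local behaviors such a prior can produce.

**Our contribution.** (1) We give a formula for the score in terms of one noise-free MMSE restorer, valid for generic stationary priors, and determine the necessary number of derivatives up to an additive constant. (2) We prove that the restorer generically identifies the low-resolution distribution, given its shift-invariant linear statistics, with a stability bound in terms of excess risk. (3) We give a posterior sampler that uses only forward evaluations of the restorer, and prove the convergence of its small-shift limit for generic priors.

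## 3 Noise-Free Restoration Prior

Let $T_\tau$, $\tau\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, be a continuous orthogonal representation of the torus on $\mathbb R^n$, with generators $D_j=\partial_{\tau_j}T_\tau|_{\tau=0}$. The main example is the translation of periodic band-limited images, where $D_1,D_2$ are the spatial derivatives. Fix a surjective $H\in\mathbb R^{m\times n}$. For $x\sim p$, let $u$ be the density of $s=Hx$ and let

$$R(s)=\mathbb E[x\mid Hx=s].$$

Since $HR(s)=s$, one round of upsampling, shifting and downsampling gives

$$HT_\tau R(s)=s+\tau_1v_1(s)+\tau_2v_2(s)+O(|\tau|^2),\qquad v_j:=HD_jR.\tag{2}$$

Let $\Phi_\tau$ be the time-one flow of $\tau_1v_1+\tau_2v_2$. For smooth $R$, the convergence of Euler's method shows that $\Phi_\tau(s)$ is the limit, as $L\to\infty$, of $L$ rounds of $s\mapsto HT_{\tau/L}R(s)$, wherever the flow exists.

The density $u$ is itself an image prior, namely the distribution of the training images at the input resolution of the network. Given a data-fidelity term $g$ at that resolution, such as $g(s)=\frac12\|As-y\|^2$, the following method targets the posterior $\pi\propto e^{-g}u$.

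> **Algorithm 1: Shift-and-restore sampling**
>
> 1. **input:** initial image $s^0\in\mathbb R^m$ and $\gamma>0$
> 2. **for** $k=1,2,3,\dots$ **do**
> 3. $\quad$ draw $\tau\sim\mathcal N(0,\gamma^2I_2)$ and set $z\leftarrow\Phi_\tau(s^{k-1})$
> 4. $\quad$ with probability $\frac12\min\{1,e^{g(s^{k-1})-g(z)}\}$ set $s^k\leftarrow z$; otherwise set $s^k\leftarrow s^{k-1}$
> 5. **end for**

Our analysis uses the Lie brackets of $v_1$ and $v_2$. A vector field acts on functions by $Yf=Y\cdot\nabla f$, and $[Y,Y']=YY'-Y'Y$. We call $v_1,v_2$ *brackets of depth* 0, and give $[Y,Y']$ depth one more than the larger of the depths of $Y$ and $Y'$. A bracket of depth $k$ involves at most $k$ derivatives of $R$.

We fix a list $Y_1,Y_2,\dots$ of brackets, arranged in generations by depth.

| Generation | Brackets |
|---|---|
| 0 | $Y_1=v_1,\ Y_2=v_2$ |
| 1 | $Y_3=[Y_1,Y_2]$ |
| 2 | $Y_4=[Y_1,Y_3],\ Y_5=[Y_2,Y_3]$ |
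| 3 | $[Y_1,Y_4],\ [Y_1,Y_5],\ [Y_2,Y_5],\ [Y_3,Y_4],\ [Y_3,Y_5]$ |
| $k+1\ge4$ | all $[Y_a,Y_b]$ with $a<b$ in generation $k$ |

## 4 Analysis of the Noise-Free Prior

**Assumption 1.** *The prior belongs to the set $\mathcal P$ of strictly positive Schwartz probability densities on $\mathbb R^n$ with $p\circ T_\tau=p$ for all $\tau$.*

The invariance can be enforced by augmenting the training data with random subpixel shifts. With the Schwartz topology, $\mathcal P$ is a $G_\delta$ subset of a Fréchet space, and hence a Baire space. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal P$.

Let $U_j=\operatorname{range}(HD_j)$, $U=U_1+U_2$, $d=\dim U$ and $c=m-d$. Let $P$ and $P^\perp$ be the orthogonal projections onto $U$ and $U^\perp$. All brackets take values in $U$. The vector $P^\perp Hx$ collects the linear statistics of $Hx$ that shifts of $x$ cannot change.

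**Assumption 2.** *The map $x\mapsto(Hx,HD_1x,HD_2x)$ is onto $\mathbb R^m\times U_1\times U_2$, and $\operatorname{rank}H(T_\tau-I)\ge c+4$ for every $\tau\ne0$ in $\mathbb T^2$.*

The first condition expresses aliasing: the samples of an image put no constraint on the samples of its derivatives. The second says that no shift is nearly invisible. Taking $\tau$ along an axis shows that $\dim U_j\ge c+4$. Section 5 verifies the assumption for bicubic downsampling, where $c=1$, and for Gaussian downsampling by a factor of at least 3, where $c=0$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\mathbf Y(s)$ be the matrix with columns $Y_1(s),\dots,Y_d(s)$. Wherever it has rank $d$,*

$$P\nabla\log u=-\mathbf Y(\mathbf Y^{\mathsf T}\mathbf Y)^{-1}(\operatorname{div}Y_1,\dots,\operatorname{div}Y_d)^{\mathsf T}.\tag{3}$$

*The right side depends only on the derivatives of $R$ at $s$ of order at most $\log_2\log_2d+5$. The rank equals $d$ for almost every $s$ in each of the following cases.*

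*(a) The prior is generic in $\mathcal P$.*

*(b) The prior is*

$$p=\frac1N\sum_{i=1}^N\int_{\mathbb T^2}\mathcal N(T_\tau x_i,\varepsilon^2I)\,d\tau,\tag{4}$$

*for any $\varepsilon>0$, any $N\ge32\,d\log_2d$ and Lebesgue-almost every $(x_1,\dots,x_N)$. Here $d\tau$ is the uniform probability measure.*

The prior (4) is a kernel density estimate built from a shift-augmented training set. The smoothing is part of the prior, and the observation $Hx$ remains noise-free. Generations 0 to 7 contain 490,610 brackets, so eight derivatives suffice for a $512\times512$ input.

In both cases (3) determines $P\nabla\log u$ everywhere by continuity, and hence the conditional law of $s$ given $P^\perp s$. If $c=0$, it determines $u$. It then determines the restorer for every noise level, which equals $(G_\sigma*(uR))/(G_\sigma*u)$ with $G_\sigma$ the Gaussian density, and also the DRP regularizer. For these priors, training with noise adds no information.

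Formula (1) uses no derivatives of $R$. Without noise they are unavoidable, and their number in (3) is optimal up to an additive constant.

**Theorem 2.** *Under Assumptions 1 and 2, let $k\le\log_2\log_2d$. For every $s$ in a dense open subset of $\mathbb R^m$, there is $p'\in\mathcal P$ whose restorer has the same derivatives as $R$ at $s$ of orders $0,\dots,k$, while $P\nabla\log u'(s)\ne P\nabla\log u(s)$.*

The remaining results need finer control of the closed set $Z\subset\mathbb R^m$ on which the brackets of all depths fail to span $U$.

**Assumption 3.** *The set $Z$ has zero $(d-1)$-dimensional Hausdorff measure.*

For $f\in C_c^\infty(\mathbb R^m)$, let $\bar f$ be its conditional expectation under $u$ given $P^\perp s$. If $c=0$, this is simply $\int fu$.

**Theorem 3.** *Under Assumption 2, a generic $p\in\mathcal P$ satisfies Assumption 3.*

*Suppose Assumptions 1–3 hold. Let $p'$ be any shift-invariant probability measure with finite second moment, let $R'$ be its MMSE restorer, and let $\mathcal E=\mathbb E_{p'}\|R(Hx)-R'(Hx)\|^2$. For every $f\in C_c^\infty(\mathbb R^m\setminus Z)$ with $\bar f=0$,*

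$$|\mathbb E_{p'}f(Hx)|\le C_f\sqrt{\mathcal E},\tag{5}$$

*where $C_f$ does not depend on $p'$. If $\mathcal E=0$ and $p'(Hx\in Z)=0$, then $Hx$ has the same conditional law given $P^\perp Hx$ under $p'$ as under $p$.*

The number $\mathcal E$ is the excess mean-squared error of $R$ on data from $p'$. In ordinary regression, the input distribution can change freely while the regression function stays optimal. By (5), a stationary change of the input distribution that is detected by some such $f$ forces the super-resolver to be suboptimal.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $g$ is continuous and bounded below, and $s^0$ has a density. Then Algorithm 1 is almost surely well defined, and the law of $s^k$ converges in total variation. In the limit, $P^\perp s$ has the law of $P^\perp s^0$, and the conditional law of $s$ given $P^\perp s$ is that of $\pi$. If $c=0$, the limit is $\pi$.*

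Neither convexity of $g$ nor a Lipschitz bound on $R$ is required. With $g=0$, the theorem turns a deterministic regression network into a generative model, driven by two Gaussian numbers and a coin flip per iteration.

## 5 Examples

### 5.1 Super-Resolution

Let the images be the real trigonometric polynomials $\sum_kx_ke^{ik\cdot t}$ with $\|k\|_\infty<qM/2$, for integers $q\ge2$ and $M\ge5$. These are the periodic $qM\times qM$ images, with the Nyquist frequencies removed when $qM$ is even. Let $H$ apply a real filter with frequency response $h_k$ and then sample on the $M\times M$ grid.

**Proposition 1.** *Suppose $\{k:h_k\ne0\}=\mathcal K\times\mathcal K$, where $\mathcal K$ contains all integers of absolute value less than $M$. Then Assumption 2 holds. If $\mathcal K$ contains a nonzero multiple of $M$, then $c=0$. Otherwise $c=1$ and $P^\perp s$ is the mean intensity.*

A Gaussian response never vanishes, so it gives $c=0$ for $q\ge3$. The antialiased bicubic filter, with the usual parameter $-\frac12$, is separable. Up to a constant and a phase, its one-dimensional response at $\omega=2\pi k/(qM)$ is

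$$\cos^3\tfrac\omega2\,\big(1+\tfrac38\sin^2\omega\big)\quad(q=2),\qquad(1+2\cos\omega)^3(5+2\cos\omega-4\cos^2\omega)\quad(q=3).$$

Both are positive for $|\omega|<2\pi/q$ and vanish at $|\omega|=2\pi/q$. Thus the 2× and 3× bicubic degradations used in DRP satisfy Assumption 2 in this image model, with $c=1$.

### 5.2 What Cannot Be Recovered

**Proposition 2.** *Under Assumptions 1 and 2:*

*(a) If $c>0$, some $p'\in\mathcal P$ has the same $R$ and a different law of $P^\perp Hx$.*

*(b) Some $p'\in\mathcal P$ with $p'\ne p$ has the same $R$ and the same $u$.*

*(c) If $p$ is a centered Gaussian, some $p'\in\mathcal P$ has the same $R$ and a different $P\nabla\log u$.*

The conditioning, the restriction to low resolution and the exclusion of some priors are therefore all necessary. The ambiguity in (b) also affects restorers trained with noise.

Some aliasing is necessary too. If $\ker H$ is shift-invariant, as for an ideal low-pass filter, then shifts act on $s$ itself. Reweighting $p$ by any invariant function of $Hx$ then preserves both stationarity and $R$.

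## 6 Conclusion

For generic stationary priors and an aliasing degradation, a noise-free MMSE restorer determines the low-resolution distribution given its shift-invariant linear statistics. The information lies in the component of the restorer in $\ker H$, which (1) does not use. It can be extracted by differentiation, as in (3), or by forward evaluations, as in Algorithm 1.

## Limitations

The results concern exact MMSE restorers and exact subpixel stationarity. They do not cover networks trained with other losses, and we report no experiments. We do not verify the rank conditions for a specific hand-designed prior such as total variation. For the priors (4), we prove formula (3) but not Assumption 3. The constant in (5) is not explicit, and Theorem 4 gives no mixing rate or finite-step error bound. Formula (3) may be badly conditioned, particularly near Gaussian priors.

## Appendix A: Theoretical Analysis

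Assumption 2 is in force except in the proof of Proposition 1. We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998, Chapter 2).

### A.1 The Local Behavior of Stationary Restorers

By Assumption 2, we can choose linear coordinates

$$x=(s,a_1,a_2,a_3)\in\mathbb R^m\times U_1\times U_2\times U_3,\qquad s=Hx,\quad a_1=HD_1x,\quad a_2=HD_2x,$$

where $U_3$ is an auxiliary space, possibly zero. Normalize $da$ so that $dx=ds\,da$. For a Schwartz function $q$, put

$$u_q(s)=\int q(s,a)\,da,\qquad w_{j,q}(s)=\int a_j\,q(s,a)\,da.$$

For $q=p$ we drop the subscript. Then $R=(s,w_1/u,w_2/u,w_3/u)$ is smooth, and $v_j=w_j/u$ for $j=1,2$.

**Lemma 1.** *If $q$ is shift-invariant, then $\operatorname{div}w_{1,q}=\operatorname{div}w_{2,q}=0$. For $p\in\mathcal P$, every bracket $Y$ satisfies $\operatorname{div}(uY)=0$.*

*Proof.* For $\psi\in C_c^\infty(\mathbb R^m)$, the integral $\int\psi(HT_\tau x)q(x)\,dx$ does not depend on $\tau$. Differentiating at $0$ gives $\int w_{j,q}\cdot\nabla\psi=0$. The second claim follows by induction from the identity $\operatorname{div}_u[Y,Y']=Y\operatorname{div}_uY'-Y'\operatorname{div}_uY$, where $\operatorname{div}_uY=u^{-1}\operatorname{div}(uY)$. ∎

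The $K$-*jet* of a function at a point is its Taylor polynomial of degree $K$. Let $J_K$ be the vector space of $K$-jets of maps $(u,w_1,w_2,w_3)$ into $\mathbb R\times U_1\times U_2\times U_3$ for which $\operatorname{div}w_1$ and $\operatorname{div}w_2$ have zero $(K-1)$-jet. Let $J_K^+$ be the subset on which the value of $u$ is positive. By Lemma 1, each invariant $q$ defines an element $j_sq\in J_K$ at each point $s$. The next lemma shows that, away from a thin set, stationarity imposes no other local constraint.

**Lemma 2.** *There is a closed semialgebraic set $Z_0\subset\mathbb R^m$ of dimension at most $d-2$ such that, for all $s_0\notin Z_0$ and all $K$, every element of $J_K$ equals $j_{s_0}q$ for some invariant $q\in C_c^\infty(\mathbb R^n)$.*

*Proof. Step 1: the exceptional set.* Let $X_0$ be the set of $x$ such that $H(T_\tau-I)x=0$ for some $\tau\ne0$, or $\omega_1a_1+\omega_2a_2=0$ for some unit vector $\omega\in\mathbb R^2$. It is semialgebraic, because $T_\tau$ is a trigonometric polynomial in $\tau$. It is closed, because along a sequence $\tau\to0$, dividing the first equation by $|\tau|$ gives the second in a subsequential limit.

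For fixed $\tau$ or $\omega$, each equation has rank at least $c+4$. Hence $\dim X_0\le n-c-2$. The set $Z_0=\{s:H^{-1}(s)\subset X_0\}$ is therefore closed and semialgebraic, of dimension at most $m-c-2=d-2$.

*Step 2: invariant test functions.* Fix $s_0\notin Z_0$ and put $F=H^{-1}(s_0)$. Take $x_0=(s_0,a)\in F\setminus X_0$ and $\xi\in\mathbb R^m$ with $\xi\cdot a_1=\xi\cdot a_2=0$. Choose a complement $V$ of the plane $\operatorname{span}(a_1,a_2)$ in $\mathbb R^m$, and put $\Sigma=H^{-1}(s_0+V)$. This affine space contains $F$ and is transversal to the orbit of $x_0$.

The map $(\tau,y)\mapsto T_\tau y$ on $\mathbb T^2\times\Sigma$ is a local diffeomorphism along $\mathbb T^2\times\{x_0\}$ and is injective on that compact set. It is thus a diffeomorphism from $\mathbb T^2\times O$ onto an open tube, for some neighborhood $O$ of $x_0$ in $\Sigma$.

If $O$ is small, then $T_\tau y\in F$ with $y\in O$ forces $\tau=0$. Indeed, $HT_\tau x_0\ne s_0$ for $\tau\ne0$, so by compactness $\tau$ must be near $0$. Then $T_\tau y$ is a point of $\Sigma$ near $x_0$, and local injectivity gives $\tau=0$.

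Define $\phi(T_\tau y)=\xi\cdot(Hy-s_0)$ on the tube. This function is invariant and vanishes where the tube meets $F$. Its differential at $x_0$ is $H^{\mathsf T}\xi$, since the two agree along $\Sigma$ and both annihilate $D_1x_0$ and $D_2x_0$.

*Step 3: duality.* Suppose that a linear functional

$$\Lambda=\Big[\alpha(\partial)u+\sum_{j=1}^3\beta^j(\partial)\cdot w_j\Big](s_0)$$

of order $\ell\le K$ vanishes on the jets of all invariant $q\in C_c^\infty$. Here $\alpha$ is a scalar polynomial and $\beta^j$ is a $U_j$-valued polynomial. It suffices to show that $\Lambda$ vanishes on $J_K$.

Let $\alpha_\ell,\beta^j_\ell$ be the parts of degree $\ell$. Take $q=\phi^\ell\chi$, with $\chi\ge0$ an invariant bump function in the tube. Since $\phi$ vanishes on $F$,

$$0=\ell!\int_F\chi\Big[\alpha_\ell(\nabla_s\phi)+\sum_j\beta_\ell^j(\nabla_s\phi)\cdot a_j\Big]da.$$

Shrinking the support of $\chi$ to the orbit of $x_0$ gives

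$$\alpha_\ell(\xi)+\sum_j\beta^j_\ell(\xi)\cdot a_j=0\quad\text{whenever }(s_0,a)\notin X_0\text{ and }\xi\cdot a_1=\xi\cdot a_2=0.\tag{6}$$

Let $P_j$ be the orthogonal projection onto $U_j$. Fix one $a$ with $(s_0,a)\notin X_0$. Since $\dim U_1,\dim U_2\ge3$, there is $\xi_0\perp a_1,a_2$ with $P_1\xi_0\ne0$ and $P_2\xi_0\ne0$. For every $\xi$ near $\xi_0$, the subspace $\{a:\xi\cdot a_1=\xi\cdot a_2=0\}$ meets the open set $\{a:(s_0,a)\notin X_0\}$. The affine identity (6) then holds on that whole subspace.

It follows that $\alpha_\ell(\xi)=0$, $\beta^3_\ell(\xi)=0$, and $\beta_\ell^j(\xi)\wedge P_j\xi=0$ for $j=1,2$. These are polynomial identities, so they hold for all $\xi$. In orthonormal coordinates on $U_j$, the last one reads $\beta_i\xi_l=\beta_l\xi_i$, so $\xi_i$ divides $\beta_i$. Thus $\beta^j_\ell=\gamma^j(\xi)P_j\xi$ for a polynomial $\gamma^j$ of degree $\ell-1$, with $\gamma^j=0$ if $\ell=0$.

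The top-order part of $\Lambda$ is therefore $\sum_{j=1}^2\gamma^j(\partial)\operatorname{div}w_j(s_0)$, which vanishes on $J_K$. Subtract it and use induction on $\ell$. ∎

**Lemma 3.** *Let $B\subset J_K^+$ be relatively closed, semialgebraic and invariant under positive scaling, with codimension at least $b$, where $1\le b\le c+2$. For generic $p$, the set $\{s:j_sp\in B\}$ has zero $(m-b+1)$-dimensional Hausdorff measure.*

*Proof.* The set $Z_0$ is null for this measure, and its complement is a countable union of closed balls. It suffices to treat one such ball $Q$.

The compact set $Z_Q(p)=\{s\in Q:j_sp\in B\}$ depends upper semicontinuously on $p$, because $j_sp$ is continuous in $(s,p)$. The condition that its Hausdorff content be less than $1/i$ is therefore open, and the condition that it be null is a $G_\delta$ condition.

For density, Lemma 2 and compactness give invariant $q_1,\dots,q_r\in C_c^\infty$ whose jets span $J_K$ at every point near $Q$. For small $\theta\in\mathbb R^r$, the function $p_\theta=p+\sum_i\theta_iq_i$ is positive, and $(s,\theta)\mapsto j_sp_\theta$ is a submersion. The preimage of $B$ is thus a finite union of manifolds of codimension at least $b$. Apply Sard's theorem to their projections onto $\theta$. For almost every $\theta$, the set $Z_Q(p_\theta)$ lies in finitely many manifolds of dimension at most $m-b$. Normalizing $p_\theta$ does not change this set. ∎

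### A.2 Proof of Theorem 1

**Lemma 4.** *There is a jet with $u=1$, satisfying both divergence constraints to all orders, for which $Y_1,\dots,Y_d$ are linearly independent at the base point.*

*Proof.* Choose a basis $e_1,\dots,e_d$ of $U$ with $e_i\in U_{j(i)}$, where $j(i)\in\{1,2\}$, $j(1)=1$ and $j(2)=2$. Let $z_i$ be the corresponding coordinates, extended to be constant along $U^\perp$. Let $k_i$ be the generation of $Y_i$. We take

$$v_j=\sum_{i:\,j(i)=j}f_i(z)\,e_i,$$

where $f_1=f_2=1$ and $f_i$ is a homogeneous polynomial of degree $k_i$ in the variables $z_l$ with $k_l<k_i$. These fields are $U_j$-valued and divergence-free. We choose the $f_i$ one generation at a time so that

$$Y_a(0)\in e_a+\operatorname{span}\{e_l:k_l<k_a\}.\tag{7}$$

A bracket $Y$ of depth $k$ can be written as the operator $L_Y^1v_1+L_Y^2v_2$, where $L_Y^j$ has order at most $k$, by the recursion $L^j_{[Y,Y']}=YL^j_{Y'}-Y'L^j_Y$. Its $i$th component is $Yz_i=L_Y^{j(i)}f_i$. At $0$, this vanishes if $k_i>k$. If $k_i=k$, it equals $\sigma_Y^{j(i)}(\partial)f_i$, where $\sigma_Y^j$ is the order-$k$ symbol of $L_Y^j$ at $0$. By the triangular form of the fields, the values $Y_a(0)$ are unaffected by choices in later generations.

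Put $\ell_a(\xi)=Y_a(0)\cdot\xi$. The recursion gives $(\sigma^1_{Y_a},\sigma^2_{Y_a})=Q_a\cdot(-\ell_2,\ell_1)$ for $a\ge3$, where the polynomials $Q_a$ in generations 1, 2 and 3 are

$$1;\qquad\ell_1,\ \ell_2;\qquad\ell_1^2,\ \ell_1\ell_2,\ \ell_2^2,\ \ell_3\ell_1,\ \ell_3\ell_2.$$

In later generations, the polynomial belonging to $[Y_a,Y_b]$ is $\ell_aQ_b-\ell_bQ_a$.

Suppose (7) holds before generation $k$. The forms $\ell_a$ with $k_a<k$ are then independent variables, and they involve only the $\xi_l$ with $k_l<k$. We claim that the $Q_a$ in generation $k$ are linearly independent. This is clear for $k\le3$. For $k\ge4$, they are the polynomials $\ell_aQ_b-\ell_bQ_a$ with $a<b$ in generation $k-1$. The $Q_b$ of that generation are independent and do not involve its variables $\ell_a$, so comparing coefficients of each $\ell_a$ proves the claim.

The pairing $\sigma(\partial)f$ between homogeneous polynomials of degree $k$ is nondegenerate. We can therefore choose $f_i$ so that $\sigma_{Y_a}^{j(i)}(\partial)f_i=\delta_{ai}$ for all $a,i\le d$ in generation $k$. This gives (7). ∎

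*The formula.* Lemma 1 gives $Y_a\cdot\nabla\log u=-\operatorname{div}Y_a$. When $Y_1,\dots,Y_d$ are independent they form a basis of $U$, and solving these equations gives (3).

*The order.* The generation sizes satisfy $n_3=5$ and $n_{k+1}=\binom{n_k}2\ge\frac25n_k^2$ for $k\ge3$. Hence $\frac25n_k\ge2^{2^{k-3}}$. If $k_d\ge4$, then $d>n_{k_d-1}\ge2^{2^{k_d-4}}$. In all cases $k_d<\log_2\log_2d+4$. Taking divergences adds one derivative.

*Part (a).* By induction, a bracket of depth at most $k$ equals $W/u^e$, where $e=2^{k+1}-1$ and $W$ is a homogeneous polynomial of degree $e$ in the jet. Take $K=k_d$ and compute determinants in $U$. Then

$$\Delta=u^D\det(Y_1,\dots,Y_d),\qquad D=d(2^{K+1}-1)<32\,d\log_2d,$$

is a homogeneous polynomial of degree $D$ on $J_K$. It is nonzero by Lemma 4. Apply Lemma 3 to $B=\{\Delta=0\}\cap J_K^+$ with $b=1$.

*Part (b).* Let $p_x=\int\mathcal N(T_\tau x,\varepsilon^2I)\,d\tau$ and fix $s\notin Z_0$. We first show that the jets $j_sp_x$ span $J_K$. If a functional $\Lambda$ annihilates them, then the tempered distribution $q\mapsto\Lambda\big(j_s\int q\circ T_\tau\,d\tau\big)$ has zero convolution with a Gaussian. Taking Fourier transforms shows that this distribution is zero, so $\Lambda=0$ by Lemma 2.

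Choose $x'_1,\dots,x'_r$ whose jets span $J_K$. Then $\lambda\mapsto\Delta(\sum_i\lambda_ij_sp_{x'_i})$ is a nonzero homogeneous polynomial of degree $D\le N$. The nonnegative integer vectors with sum $N$ are unisolvent for polynomials of degree at most $N$ on the hyperplane $\sum_i\lambda_i=N$. So the polynomial is nonzero at one of them.

Repeating each $x'_i$ exactly $\lambda_i$ times gives a training set of size $N$ for which $\Delta(j_sp)\ne0$. The function $(x_1,\dots,x_N,s)\mapsto\Delta(j_sp)$ is real-analytic and not identically zero, so its zero set is null. Fubini's theorem completes the proof. ∎

### A.3 Proof of Theorem 2

Since $d\ge4$, we may assume $k\ge1$. Let $\mathcal D_i(s)$ be the span at $s$ of the brackets of depth at most $i$. Up to sign, the number $N_i$ of nonzero such brackets satisfies $N_0\le2$ and $N_{i+1}\le2+\binom{N_i}2$. Thus $\dim\mathcal D_{k-1}(s)\le2^{2^{k-1}}<d$.

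Take $s\notin Z_0$ near which $\mathcal D_0,\dots,\mathcal D_{k-1}$ have constant dimension. Such points form a dense open set. Choose a nonzero $\xi\in U$ orthogonal to $\mathcal D_{k-1}(s)$. Let $\mathfrak m^i$ denote the smooth functions with zero $(i-1)$-jet at $s$. For $i=1,\dots,k$, we construct polynomials $\phi_i$ with $\phi_i(s)=0$, $\nabla\phi_i(s)=\xi$, and

$$Y\phi_i\in\mathfrak m^i\quad\text{for every bracket }Y\text{ of depth at most }k-i.$$

An affine function works for $i=1$. Given $\phi_i$ with $i<k$, choose brackets $X_1,\dots,X_r$ of depth at most $k-i-1$ that form a local frame of $\mathcal D_{k-i-1}$. Then $f_a=X_a\phi_i\in\mathfrak m^i$, and

$$X_af_b-X_bf_a=[X_a,X_b]\phi_i\in\mathfrak m^i.$$

Let $\partial_a$ be differentiation along the constant vector $X_a(s)$. The degree-$i$ Taylor terms $\hat f_a$ satisfy $\partial_a\hat f_b=\partial_b\hat f_a$. The vectors $X_a(s)$ are independent, so the Poincaré lemma gives a polynomial $\eta$, homogeneous of degree $i+1$ about $s$, with $\partial_a\eta=\hat f_a$ for all $a$. Then $\phi_{i+1}=\phi_i-\eta$ has the required properties.

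Put $\phi=\phi_k$. For $j=1,2$ we have $\operatorname{div}(\phi w_j)=u\,v_j\phi\in\mathfrak m^k$. The $k$-jet of $\phi\cdot(u,w_1,w_2,w_3)$ therefore belongs to $J_k$. By Lemma 2, it equals $j_sq$ for an invariant $q\in C_c^\infty$.

For small $\delta>0$, let $p'\in\mathcal P$ be proportional to $p+\delta q$. Its $k$-jet at $s$ is proportional to that of $(1+\delta\phi)(u,w_1,w_2,w_3)$. The common factor cancels in the restorer, while the score at $s$ changes by $\delta\xi$. ∎

### A.4 Proof of Theorem 3

*Genericity.* Let $B_K\subset J_K^+$ be the set of jets whose brackets of depth at most $K$ do not span $U$. Let $B'_K$ be the part of it on which the values of $v_1$ and $v_2$ are both nonzero. The remainder has codimension at least $\min_{j=1,2}\dim U_j\ge c+4$.

We claim that every jet in $J_K^+$ with $v_1,v_2\ne0$ extends to a jet in $J^+_{K+2m}\setminus B_{K+2m}$. Take the base point to be $0$, and extend one order at a time. Some extension to the next order $k$ always exists, because every homogeneous polynomial is the divergence of a homogeneous $U_j$-valued one.

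Let $S$ be the span at $0$ of the brackets of depth less than $k$. If $U_2\not\subset S$, choose $e\in U_2\setminus S$. Since $v_1(0)\in S$, there is $\lambda$ with $\lambda\cdot e=0$ and $\lambda\cdot v_1(0)=1$. Adding the divergence-free term $t(\lambda\cdot s)^ke$ to $w_2$ changes the $k$-fold bracket $[v_1,[v_1,\dots,[v_1,v_2]]](0)$ by $t\,k!\,e/u(0)$. For a suitable $t$, this bracket lies outside $S$. After at most $m$ steps the span contains $U_2$. Exchanging the indices, after at most $m$ further steps it contains $U_1$. This proves the claim.

The set $B'_{K+2m}$ projects into $B'_K$. By the claim, it meets each affine fiber of the projection in a proper algebraic subset. Its codimension therefore exceeds that of $B'_K$ by at least one. For $K=2m(c+2)$, the set $B_K$ has codimension at least $c+2$. Lemma 3 with $b=c+2$ now gives Assumption 3 for generic $p$.

**Lemma 5.** *Under Assumptions 1–3:*

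*(a) Every $f\in C_c^\infty(\mathbb R^m\setminus Z)$ with $\bar f=0$ equals $v_1\psi_1+v_2\psi_2$ for some $\psi_1,\psi_2\in C_c^\infty(\mathbb R^m)$.*

*(b) Let $\nu$ be a finite measure with $\nu(Z)=0$ and $\int v_j\psi\,d\nu=0$ for $j=1,2$ and all $\psi\in C_c^\infty$. Then $\nu$ has the same conditional laws given $P^\perp s$ as $u$.*

*Proof.* (a) A closed set of zero $(d-1)$-dimensional measure does not disconnect $\mathbb R^d$. So every slice $(t+U)\setminus Z$, $t\in U^\perp$, is connected. The function $fu$ has integral zero on each slice.

Fix $t_0$. There is a connected finite union of balls $O\subset U$ such that, for all $t$ near $t_0$, the set $t+\overline O$ avoids $Z$ and $f(t+\cdot)$ is supported in a fixed compact subset of $O$. On such a set, the divergence has a continuous linear right inverse from mean-zero functions in $C_c^\infty(O)$ to $C_c^\infty(O;U)$. This is Bogovskii's operator (Galdi, 2011, Section III.3). Applying it on each slice and using a partition of unity in $t$, we obtain $W\in C_c^\infty(\mathbb R^m\setminus Z;U)$ with $fu=\operatorname{div}(uW)$.

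The brackets span $U$ outside $Z$. Another partition of unity gives a finite sum $W=\sum_l\alpha_lX_l$, with brackets $X_l$ and $\alpha_l\in C_c^\infty$. By Lemma 1, $f=\sum_lX_l\alpha_l$. Expanding repeatedly by $[Y,Y']\alpha=Y(Y'\alpha)-Y'(Y\alpha)$ gives the stated form.

(b) For $f_1,f_2\in C_c^\infty(\mathbb R^m\setminus Z)$, apply (a) to $f_1\bar f_2-f_2\bar f_1$. This gives $\int f_1\bar f_2\,d\nu=\int f_2\bar f_1\,d\nu$. Let $f_2\ge0$ increase to the indicator of $\mathbb R^m\setminus Z$. Since $Z$ is null in each slice, $\bar f_2$ increases to 1. Hence $\int f_1\,d\nu=\int\bar f_1\,d\nu$ for all such $f_1$, which is the claim. ∎

*Stability and identification.* Differentiating the constant function $\tau\mapsto\mathbb E_{p'}\psi(HT_\tau x)$ and conditioning on $Hx$ gives $\mathbb E_{p'}[HD_jR'(Hx)\cdot\nabla\psi(Hx)]=0$. With $\psi_1,\psi_2$ from Lemma 5(a),

$$\mathbb E_{p'}f(Hx)=\sum_{j=1}^2\mathbb E_{p'}\big[HD_j(R-R')(Hx)\cdot\nabla\psi_j(Hx)\big].$$

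The Cauchy–Schwarz inequality gives (5) with $C_f=\sum_j\|HD_j\|\,\|\nabla\psi_j\|_\infty$. If $\mathcal E=0$ and $p'(Hx\in Z)=0$, then Lemma 5(b) applies to the law of $Hx$ under $p'$. ∎

### A.5 Proof of Theorem 4

*The flows exist almost everywhere.* Fix $\tau$ and let $V=\tau_1v_1+\tau_2v_2$. We have $\operatorname{div}(uV)=0$, and $\int|V|u<\infty$ by Jensen's inequality. By Liouville's theorem, the local flow $\Phi_{t\tau}$ preserves $u\,ds$ between its domain and its image. If $\zeta(s)$ is the forward explosion time, then for every finite $t_0$,

$$\int u(s)\int_0^{\min(\zeta(s),t_0)}|V(\Phi_{t\tau}s)|\,dt\,ds\le t_0\int|V|u<\infty.$$

Almost every trajectory thus has finite length on bounded time intervals and cannot explode. The same holds backward in time. So $\Phi_\tau$ is defined almost everywhere, preserves $u\,ds$, and has inverse $\Phi_{-\tau}$. Each $s^k$ has a density, and the algorithm is almost surely well defined.

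*Reversibility.* The involution $(s,\tau)\mapsto(\Phi_\tau s,-\tau)$ preserves the product of $u\,ds$ and the Gaussian law of $\tau$. It also preserves $\min\{e^{-g(s)},e^{-g(\Phi_\tau s)}\}$. The transition operator $\mathsf K$ is therefore self-adjoint on $L^2(\pi)$. Because of the factor $\frac12$ in Line 4, its spectrum lies in $[0,1]$. By the spectral theorem, $\mathsf K^k$ converges strongly to the orthogonal projection onto the fixed functions of $\mathsf K$.

*The fixed functions.* Functions of $P^\perp s$ are fixed, since the flows move along $U$. Conversely, let $\mathsf K\phi=\phi$. The Dirichlet form of $\phi$ vanishes and the acceptance probability is positive, so $\phi\circ\Phi_\tau=\phi$ almost everywhere for almost every $\tau$.

For almost every direction $\omega$, the times $t$ for which $\phi\circ\Phi_{t\omega}=\phi$ almost everywhere form a subgroup of $\mathbb R$ of full measure, which must be $\mathbb R$. For any level $r$, the measure $\nu=1_{\{\phi>r\}}u\,ds$ is then invariant under this flow. For $\psi\in C_c^\infty$, integrate the identity

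$$\psi\circ\Phi_\omega-\psi=\int_0^1\big((\omega_1v_1+\omega_2v_2)\psi\big)\circ\Phi_{t\omega}\,dt$$

against $\nu$. Using two independent directions, we get $\int v_j\psi\,d\nu=0$ for $j=1,2$. By Lemma 5(b), $1_{\{\phi>r\}}$ is almost everywhere a function of $P^\perp s$. This holds for every $r$, so the same is true of $\phi$.

*Convergence.* We have shown that $\mathsf K^k\phi\to\mathbb E_\pi[\phi\mid P^\perp s]$ in $L^2(\pi)$. Both operators are contractions on $L^1(\pi)$, so the convergence extends to $L^1(\pi)$. Take $\phi$ to be the density of $s^0$ with respect to $\pi$. By reversibility, $\mathsf K^k\phi$ is the density of $s^k$, and its limit is the density of the stated law. ∎

### A.6 Proofs of Propositions 1 and 2

*Proposition 1.* Surjectivity and ranks can be checked after complexification. The Fourier coefficients of $Hx$ are $\sum_{k\equiv\kappa}h_kx_k$, indexed by the residue classes $\kappa\in(\mathbb Z/M)^2$. On the class $\kappa$, the map $(H,HD_1,HD_2)$ pairs $(h_kx_k)$ with the functions $1,ik_1,ik_2$ on a product set $\mathcal K_{\kappa_1}\times\mathcal K_{\kappa_2}$. Here $\mathcal K_r$ consists of the elements of $\mathcal K$ congruent to $r$.

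Each factor either has at least two elements or equals $\{0\}$, and the latter can happen only for $r=0$. Those of the three functions that are not identically zero are therefore linearly independent. This proves the surjectivity. It also shows that $U$ contains every class except possibly $\kappa=0$, which is missing exactly when $\mathcal K_0=\{0\}$.

Now let $\tau\ne0$, say $\tau_1\ne0$. For each $k_2\in\{-2,\dots,2\}$, one of $k=(0,k_2)$ and $k=(1,k_2)$ satisfies $e^{ik\cdot\tau}\ne1$. These five frequencies lie in different classes and have $h_k\ne0$. Thus $\operatorname{rank}H(T_\tau-I)\ge5\ge c+4$. ∎

*Proposition 2.* (a) Multiply $p$ by $1+\psi(P^\perp Hx)$, with $\psi\ge0$ a nonzero bump function, and normalize. The factor is invariant because $P^\perp HD_j=0$. It cancels in $R$ because it depends only on $Hx$.

(b) The invariant cone $\bigcup_\tau T_\tau\operatorname{range}(H^{\mathsf T})$ is semialgebraic, of dimension at most $m+2<n$. Some nonzero homogeneous polynomial $Q$ vanishes on it. The average $\bar Q=\int(Q\circ T_\tau)^2\,d\tau$ is a nonzero invariant polynomial that vanishes, together with its gradient, on $\operatorname{range}(H^{\mathsf T})$.

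Let $q=\bar Q(\partial)\chi$ for a nonzero radial bump function $\chi$. Then $q$ is nonzero and invariant, and its Fourier transform vanishes with its gradient on $\operatorname{range}(H^{\mathsf T})$. By the Fourier slice theorem, $u_q=0$ and $w_{j,q}=0$ for all $j$. Take $p'=p+\delta q$ with $\delta>0$ small.

(c) If $p=\mathcal N(0,S)$, then $R(s)=SH^{\mathsf T}(HSH^{\mathsf T})^{-1}s$. Replacing $S$ by $2S$ leaves $R$ unchanged and halves the score. ∎
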